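# Prediction-Powered Inference with Many Imputed Covariates: Exact Minimax Error under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressions are often run on variables filled in by a machine learning model, and a small labeled sample is then used to remove the resulting bias. We determine how much of this bias $n$ labels can remove when there are $d\gg n$ covariates, with no sparsity or linear model assumed. Suppose the predictions have relative error at most $\delta<1$, and $n=d^{\lambda}$ with $1-\frac1m<\lambda<1-\frac1{m+1}$. Then the minimax error for a standardized least squares coefficient converges to $2\delta^{m+1}/(1-\delta^2)$. The error is therefore an infinite staircase, with steps at $n=d^{1/2},d^{2/3},d^{3/4},\dots$. An iterated Predict-Then-Debias estimator attains the limit under uniform sampling. No weighted, stratified, clustered, or adaptive choice of labels from a polynomially large pool does better. We also find the minimax rate for all $n$, $d$, and $\delta\le1/2$, up to logarithmic factors in $n$. Root-$n$ confidence intervals are available once $n$ exceeds $\delta^2d$ by a polylogarithmic factor.

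## 1 Introduction

Machine learning makes it cheap to fill in variables that are expensive to measure, and to fill in many of them at once. A language model can score a document on thousands of attributes, and the expression of thousands of genes can be predicted from a genotype. When such variables enter a regression, their errors bias the coefficients.

Kluger et al. (2025) remove this bias using a few *labeled* units on which the true values are also measured. These units may form a weighted, stratified, or clustered sample. Their theory holds the number of covariates fixed. Because predictions are cheap and labels are not, however, the covariates can easily outnumber the labels. This paper determines how much bias can then be removed, and whether a better choice of labeled units helps.

### 1.1 Problem setup

Let $X=(Z,Y)\in\mathbb R^{d+1}$ consist of covariates and a response. Let $\tilde X=(\tilde Z,\tilde Y)$ be its proxy, in which any of the coordinates may be imputed. We see the proxies of $N$ units and may measure $X$ on $n$ of them. Write $G=\mathbb E[XX^{\mathsf T}]$, with blocks $\Sigma=\mathbb E[ZZ^{\mathsf T}]$ and $g=\mathbb E[ZY]$. The target is the least squares coefficient $\theta=\Sigma^{-1}g$. Its counterparts for the proxy are $\tilde G$, $\tilde\Sigma$, and $\gamma$.

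Two standard approaches are available.

1. *The naive approach* reports $\gamma$. It needs no labels but is biased.
2. *The classical approach* runs least squares on the labeled units. It has no unique solution when $n<d$.

The Predict-Then-Debias (PTD) estimator adds the difference of two labeled-sample regressions to the naive estimate, so it also requires $n\ge d$.

It is convenient to standardize. Put $\tilde\sigma^2=\mathbb E(\tilde Y-\gamma^{\mathsf T}\tilde Z)^2$, and apply the map
$$(z,y)\mapsto\big(\tilde\Sigma^{-1/2}z,\ (y-\gamma^{\mathsf T}z)/\tilde\sigma\big)$$
to both $X$ and $\tilde X$. Afterwards $\tilde G=I$ and the naive estimate is $0$. The $j$th original coefficient equals $\gamma_j+\tilde\sigma\{(\tilde\Sigma^{-1})_{jj}\}^{1/2}a^{\mathsf T}\theta$, where $a$ is a known unit vector and $\theta$ is the new coefficient. From now on we work in these coordinates and estimate $a^{\mathsf T}\theta$.

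The predictions have *relative error* at most $\delta$ if $\mathbb E[(X-\tilde X)(X-\tilde X)^{\mathsf T}]\preceq\delta^2\tilde G$. The errors may be biased and may depend on the response. Our results are expressed through the numbers
$$\epsilon_m=\epsilon_m(\delta)=\frac{2\delta^{m+1}}{1-\delta^2},\qquad m=0,1,2,\dots$$

**Preview example.** For $\delta=0.3$ and large $d$, the smallest achievable worst-case error is as follows.

| Labels | none | $1\ll n\ll d^{1/2}$ | $d^{1/2}\ll n\ll d^{2/3}$ | $d^{2/3}\ll n\ll d^{3/4}$ |
|---|---|---|---|---|
| Error | 0.659 | 0.198 | 0.059 | 0.018 |

Raising the budget from $d^{0.01}$ to $d^{0.49}$ gains nothing in the limit, however the labels are chosen. Raising it to $d^{0.51}$ removes 70% of the remaining error.

### 1.2 An optimal solution: the iterated PTD estimator

Algorithm 1 applies the PTD correction to second moments, where it is exactly unbiased. It then solves the normal equations by $m$ steps of Polyak's (1964) momentum iteration, with fresh labels at each step.

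> **Algorithm 1: Iterated Predict-Then-Debias**
>
> 1. Split the labeled units into $m$ folds of size $\lfloor n/m\rfloor$.
> 2. For $j=0,\dots,m-1$, let $\hat G_j$ be $I$ plus the average of $XX^{\mathsf T}-\tilde X\tilde X^{\mathsf T}$ over fold $j$. Denote its blocks by $\hat\Sigma_j$ and $\hat g_j$.
> 3. Set $s_{-1}=0$ and $s_0=\hat g_0$. For $1\le j<m$, set $s_j=\{(1+\delta^2)I-\hat\Sigma_j\}s_{j-1}-\delta^2s_{j-2}$.
> 4. Form $s_0+\dots+s_{m-2}+s_{m-1}/(1-\delta^2)$.
> 5. Return $\hat\theta^{(m)}$, the average of this vector over the $m$ cyclic orderings of the folds.

Each round multiplies the worst-case bias by $\delta$. The price is variance. A product of $l$ estimated matrices is a sum over $d^{l-1}$ chains of intermediate covariates, and it contributes variance of order $\delta^{2l}d^{l-1}/n^l$. Round $l$ thus becomes affordable at $n\approx d^{1-1/l}$. Most of our work goes into showing that every method must pay this price.

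### 1.3 Our contribution

- Theorem 2.1 gives the limiting minimax error, including its constant, on every step of the staircase. The minimum is over all estimators and all labeling designs.
- Theorem 2.2 gives the minimax rate for all sample sizes, up to logarithmic factors in $n$. It shows that the root-$n$ rate is governed by $\delta^2d$, which can be far smaller than $d$.
- Theorem 2.3 shows that, in rotation-invariant Gaussian problems, $O(n\log N)$ uniform labels can simulate $n$ adaptively chosen ones.
- Section 3 gives confidence intervals of optimal length on the staircase, and root-$n$ intervals beyond it.

The results are theoretical, and they concern functions of second moments. Unlike Kluger et al., we assume a bound on the prediction error. Some such bound is necessary here, since $\epsilon_m(\delta)\to\infty$ as $\delta\to1$.

### 1.4 Related work

**Prediction-powered inference:** The PTD estimator goes back to Chen and Chen (2000), and Angelopoulos et al. (2023) correct the estimating equation instead. In fixed dimension, efficiency has been studied by Lee and Kim (2026), among others. Adaptive labeling has been studied by Zrnic and Candès (2024) and Kluger and Bates (2026). High-dimensional results with predictions or missing covariates typically rely on sparsity (Zhang et al., 2026; Risebrow and Berrett, 2026).

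**Dense regression with unknown covariance:** The closest earlier work is Kong and Valiant (2018). They estimate explained variance from $n\ll d$ observations by approximating $1/x$ with a polynomial and estimating each monomial without bias. Our upper bound adapts this idea, which is related to higher-order influence functions (Robins et al., 2008; Chen et al., 2024). Verzelen and Gassiat (2018) show that explained variance cannot be estimated consistently when $d$ is polynomially larger than $n$, and Kong and Valiant give quantitative lower bounds. Lu (2026) studies linear functionals when $d/n$ tends to a constant above one. These papers assume i.i.d. sampling and have no proxies. To our knowledge, the exact staircase is new even in that setting; see Remark 1.

**Lower-bound techniques:** Duality between polynomial approximation and moment matching is a standard tool (Lepski et al., 1999; Cai and Low, 2011). The particular best approximation we use is classical (Achieser, 1956). Tridiagonal hard instances are familiar from optimization (Nemirovski and Yudin, 1983).

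For adaptive selection from a Gaussian pool, Balcan et al. (2012) take a union bound over subsets. This gives them a lower bound of about $d^{1/3}$ in a problem whose i.i.d. lower bound is about $d^{1/2}$. We use such a union bound only to control the geometry of the selected points, and a simulation argument then avoids any polynomial loss. Chewi et al. (2023) use rotation invariance in a similar spirit to remove adaptivity from matrix-vector queries.

## 2 Properties and optimality of the iterated PTD estimator

We first bound the error of Algorithm 1 and then show that it cannot be improved. Proofs are in Appendix A.

### 2.1 Formal setting and assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The positive constants $c$ and $C$ may change from line to line. Throughout, $d\ge2$, $N\ge\max(n,d)$, and $L=\lceil\log N\rceil$.

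**Assumption 1 (Sampling).** The pairs $(X_i,\tilde X_i)_{i=1}^N$ are i.i.d. The matrix $\tilde G$ is known and has been standardized to $I$.

**Assumption 2 (Prediction error and moments).** For some $\delta\in(0,1)$, a fixed $\kappa\ge3^{1/4}$, and every unit vector $u$,
$$\|u^{\mathsf T}(X-\tilde X)\|_2\le\delta,\qquad\|u^{\mathsf T}(X-\tilde X)\|_4\le\kappa\delta,\qquad\|u^{\mathsf T}\tilde X\|_4\le\kappa .$$

Treating $\tilde G$ as known only strengthens the lower bounds, and Section 3.3 explains how to estimate it. By the triangle inequality, the assumptions imply
$$(1-\delta)^2I\preceq G\preceq(1+\delta)^2I.\tag{1}$$

A *design* sees all $N$ proxies and labels at most $n$ units, one at a time. Each choice may be random and may depend on the labels obtained so far. This includes weighted, stratified, cluster, and multiwave sampling. The minimax error is
$$R=\inf_{\text{design},\ \hat t}\ \sup_{\mathbb P}\ \|\hat t-a^{\mathsf T}\theta\|_2,$$
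where $\hat t$ is any estimator and $\mathbb P$ ranges over the laws satisfying Assumptions 1 and 2.

### 2.2 Bias and variance

**Proposition 2.1.** *Suppose (1) holds. Let $\hat G_0,\dots,\hat G_{m-1}$ be i.i.d. with mean $G$, and suppose $\operatorname{Var}(u^{\mathsf T}\hat G_jv)\le\tau^2$ for all unit vectors $u,v$. Then*
$$\big|\mathbb E\,a^{\mathsf T}\hat\theta^{(m)}-a^{\mathsf T}\theta\big|\le\epsilon_m,\qquad \operatorname{sd}\big(a^{\mathsf T}\hat\theta^{(m)}\big)\le\frac{C\tau}{\sqrt m}+\sum_{l=2}^m(C\tau)^ld^{(l-1)/2},\tag{2}$$
*where $C$ depends only on a lower bound for $1-\delta$. The naive estimate has error at most $\epsilon_0$.*

For uniform labeling, write $e=X-\tilde X$, so that $XX^{\mathsf T}-\tilde X\tilde X^{\mathsf T}=e\tilde X^{\mathsf T}+\tilde Xe^{\mathsf T}+ee^{\mathsf T}$. By Cauchy–Schwarz, we may take
$$\tau^2=9\kappa^4\delta^2/\lfloor n/m\rfloor.\tag{3}$$

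### 2.3 The minimax error

**Theorem 2.1 (Exact staircase).** *Fix $\delta\in(0,1)$ and an integer $m\ge1$. Suppose that, as $d\to\infty$,*
$$\frac{n}{d^{1-1/m}}\to\infty\qquad\text{and}\qquad\frac{n\log N}{d^{1-1/(m+1)}}\to0 .$$
*Then*
$$R\to\frac{2\delta^{m+1}}{1-\delta^2},$$
*and Algorithm 1 with uniform labeling attains this limit. The lower bound holds even if $(X,\tilde X)$ is known to be jointly Gaussian. If only uniform labeling is allowed, the factor $\log N$ can be dropped.*

The next result also covers predictions that improve as the problem grows. For real $t>0$, define
$$\Psi(t)=\max_{l\ge1}\ \delta^l\min\Big\{1,\ \sqrt{d^{l-1}/t^l}\Big\}.$$

**Theorem 2.2 (All sample sizes).** *There are constants $c,C$, depending only on $\kappa$, such that for all $n\ge1$ and $\delta\le1/2$,*
$$c\,\Psi(CnL^2)\le R\le C\,\Psi(cn/L).$$

The rate $\Psi(n)$ equals the fixed-dimension rate $\delta/\sqrt n$ exactly when $n\ge\delta^2d$ or $n\le\delta^{-2}$. In the first case, the bias of every order can be estimated. In the second, the bias left after one round is below the noise. Between these budgets, $\Psi(n)$ is larger by a factor of at least $\delta\min(\sqrt n,\sqrt{d/n})$.

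**Remark 1 (Regression without predictions).** Suppose we only observe $n$ i.i.d. draws from $\mathcal N(0,G)$, with $G$ satisfying (1). The minimax error again tends to $\epsilon_m$ when $d^{1-1/m}\ll n\ll d^{1-1/(m+1)}$. The lower bound follows by discarding the proxies. The upper bound is Proposition 2.1 applied to ordinary sample second moments. Thus, for fixed $\delta$, the predictions matter on the staircase only through the standardization that they supply.

**Remark 2 (Fewer imputed variables).** The lower bounds above use errors in all coordinates. If only the response and $k$ covariates, including the one of interest, are imputed, they hold with $k$ in place of $d$: take the other covariates to be independent noise. The first step persists even when $k=1$. In that case the error is at least $c\delta^2\min\{1,\sqrt d/(nL)\}$ whenever $nL\le cd$. We do not determine the full staircase for $k\ll d$.

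### 2.4 The value of nonuniform sampling

The lower bounds use the Gaussian model
$$\tilde X=x,\qquad X=x-\delta w,\qquad x\sim\mathcal N(0,I),\qquad w\mid x\sim\mathcal N(Mx,\ I-MM^{\mathsf T}),\tag{4}$$
where $M$ is unknown and $\|M\|<1$. Marginally $w\sim\mathcal N(0,I)$, so Assumption 2 holds, and
$$G=(1+\delta^2)I-\delta(M+M^{\mathsf T}).$$

Let $e_a=(a,0)$, and let $e_y$ be the last coordinate vector. Call a prior on $M$ *invariant* if it is unchanged by $M\mapsto OMO^{\mathsf T}$ for every orthogonal $O$ fixing $e_a$ and $e_y$. The *transcript* of a design consists of all the proxies, its internal randomness, its choices, and the labels it obtains.

**Theorem 2.3 (Simulation of adaptive designs).** *There is an absolute integer $C_0$ with the following property. Suppose $n'=C_0nL\le d$. For every design with $n$ labels, some randomized procedure turns $n'$ i.i.d. labeled units from (4) into a simulated transcript. Under every invariant prior, the simulated and true transcripts are within total variation distance $N^{-10}$. The procedure does not depend on the prior.*

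Design can still improve the variance substantially in fixed dimension. It can move the steps of the staircase by at most a logarithmic factor.

### 2.5 Other estimands

The constant in Theorem 2.1 is the error of a best polynomial approximation. The same principle applies to other functions of $G$, such as off-diagonal entries of its inverse.

**Proposition 2.2.** *Let $f$ be continuous on $[(1-\delta)^2,(1+\delta)^2]$, and let $E_m(f)$ be its uniform distance from the polynomials of degree at most $m$. Let $u,v\in\mathbb R^{d+1}$ be orthonormal. Under the conditions of Theorem 2.1, the minimax error for $u^{\mathsf T}f(G)v$ tends to $E_m(f)$.*

## 3 Confidence intervals

On the staircase, an interval must allow for bias that cannot be estimated. Beyond it, ordinary root-$n$ inference is possible. Proofs are in Appendix B.

### 3.1 Intervals on the staircase

**Proposition 3.1.** *Let $s$ be the standard deviation bound in (2), with $\tau$ as in (3). Under Assumptions 1 and 2 and uniform labeling, the interval*
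$$a^{\mathsf T}\hat\theta^{(m)}\pm\big(\epsilon_m+s/\sqrt\alpha\big)$$
*has coverage at least $1-\alpha$. Under the conditions of Theorem 2.1, its length tends to $2\epsilon_m$.*

*Under the same conditions, consider any design and any interval with coverage at least $1-\alpha$ over the class. For each fixed $\ell<2\epsilon_m$, there are laws in the class under which its length exceeds $\ell$ with probability at least $1-2\alpha-o(1)$.*

### 3.2 Root-$n$ intervals and their validity

The next procedure uses the batching idea of Ibragimov and Müller (2010) and requires no variance formula.

> **Algorithm 2: Iterated PTD interval**
>
> 1. Split the labeled units into $B\ge2$ equal batches.
> 2. Compute $a^{\mathsf T}\hat\theta^{(m)}$ on each batch. Let $\bar t$ and $\hat s$ be the mean and standard deviation of the $B$ results.
> 3. Return $\bar t\pm t_{B-1,1-\alpha/2}\,\hat s/\sqrt B$, where $t_{B-1,1-\alpha/2}$ is the Student quantile.

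Define
$$\psi=a^{\mathsf T}\Sigma^{-1}\big\{Z(Y-Z^{\mathsf T}\theta)-\tilde Z(\tilde Y-\tilde Z^{\mathsf T}\theta)\big\},\qquad\sigma^2=\operatorname{Var}(\psi).$$
This is the asymptotic variance of the prediction-powered estimating-equation estimator in fixed dimension with unlimited proxies.

**Theorem 3.1.** *Fix $B$. Consider a sequence of problems satisfying Assumptions 1 and 2, with uniform labeling, $n\to\infty$, $\delta\le1/2$, and $n$ divisible by $Bm$. Suppose that*

1. *$\sigma\ge c\delta$, and $(\psi-\mathbb E\psi)^2/\sigma^2$ is uniformly integrable;*
2. *$\sqrt n\,\delta^m\to0$;*
3. *either $m=1$ or $m^2\delta^2d/n\to0$.*

*Then $\sqrt n(\bar t-a^{\mathsf T}\theta)/\sigma\xrightarrow{d}\mathcal N(0,1)$, and the coverage of Algorithm 2 tends to $1-\alpha$.*

With $m=\lceil\log n/\log(1/\delta)\rceil$, the last two conditions hold whenever $n\gg\delta^2d\log^2n$. As another example, if $\delta=d^{-1/10}$ and $d^{4/5}\ll n\le d$, they hold with $m=6$. The fixed-dimension limit law is then recovered with too few labels to fit the regression.

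### 3.3 Other sampling schemes and unknown proxy moments

Proposition 2.1 requires only i.i.d. unbiased estimates of $G$. Each fold may therefore be an independent weighted, cluster, or stratified sample, analyzed with inverse probability weights. For example, drawing units with relative density $\pi(\tilde X)\ge\pi_0$ multiplies the bound (3) by $1/\pi_0$. The population may also be the $N$ units themselves, sampled with replacement. In that case $\tilde G$ is known exactly.

If $\tilde G$ is unknown, standardize using half of the unlabeled units. Split the other half among the folds, and replace $I$ in $\hat G_j$ by the corresponding sample second moment. When $N/d^2\to\infty$, the matrix used for standardizing has relative Frobenius error $o_p(1)$. With probability tending to one, (1) then holds with $\delta+o(1)$, and $\tau^2=O(\delta^2m/n+m/N)$. Applying Proposition 2.1 conditionally gives error at most $\epsilon_m+o_p(1)$ in the regime of Theorem 2.1.

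## Appendix A: Proofs of the results in Section 2

The argument has four parts.

1. We analyze Algorithm 1 (Section A.1).
2. We build a chain of $m$ intermediate covariates whose errors move the coefficient by exactly $\epsilon_m$ (Section A.2).
3. We rotate the chain at random and show that uniform labels cannot detect the sign of its effect (Section A.3).
4. We reduce adaptive designs to uniform ones (Section A.4).

The remaining subsections combine these parts. We use three standard facts.

**(F1) Gaussian matrices.** The singular values of an $r\times s$ standard Gaussian matrix with $r\ge s$ lie in $\sqrt r\pm(\sqrt s+t)$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). If $r\ge s+4$ and $t\ge1$, the smallest is below $(r-s+1)/(et\sqrt r)$ with probability at most $t^{-(r-s+1)}$ (Halko et al., 2011, Proposition 10.4). If a random $r\times s$ matrix $A$ has $u^{\mathsf T}Av$ 1-sub-Gaussian for all unit $u,v$, the usual net argument gives $\|A\|\le C(\sqrt{r+s}+t)$ with probability at least $1-2e^{-t^2}$.

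**(F2) Wishart matrices.** For $\nu\ge r$, a standard Wishart matrix $S\sim W_r(\nu)$ has density proportional to $(\det S)^{(\nu-r-1)/2}e^{-\operatorname{tr}S/2}$. For a fixed $r\times m$ matrix $\Xi$ of rank $m$, the matrix $\Xi^{\mathsf T}S^{-1}\Xi$ has the law of $H^{1/2}S_0^{-1}H^{1/2}$. Here $H=\Xi^{\mathsf T}\Xi$ and $S_0\sim W_m(\nu-r+m)$ (Muirhead, 1982, Theorems 3.2.1 and 3.2.11).

**(F3) Log-Sobolev inequality.** Suppose $\mu$ is Gaussian with covariance at most $4I$, and $\sqrt{d\nu/d\mu}$ is Lipschitz. Then $\mathrm{KL}(\nu\,\|\,\mu)\le2\,\mathbb E_\nu|\nabla\log(d\nu/d\mu)|^2$ (Gross, 1975).

### A.1 Proof of Proposition 2.1

**Bias.** Define polynomials by $q_{-1}=0$, $q_0=1$, and
$$q_j(x)=(1+\delta^2-x)q_{j-1}(x)-\delta^2q_{j-2}(x).$$
Parametrize the interval in (1) by $x=1+\delta^2-2\delta\cos\phi$ with $\phi\in[0,\pi]$. Induction gives $q_j(x)=\delta^j\sin((j+1)\phi)/\sin\phi$. Hence $|q_j(x)|\le(j+1)\delta^j$ and $\sum_{j\ge0}q_j(x)=1/x$.

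Let $c_j=1$ for $j<m-1$, let $c_{m-1}=1/(1-\delta^2)$, and put $p_m=\sum_{j<m}c_jq_j$. This polynomial has degree $m-1$. Because the folds are independent, $\mathbb E\hat\theta^{(m)}=p_m(\Sigma)g$. With $z=e^{i\phi}$,
$$2\delta\sin\phi\,\Big\{\frac1x-p_m(x)\Big\}=2\operatorname{Im}\Big\{\frac{(\delta z)^m}{1-\delta z}-\frac{(\delta z)^m}{1-\delta^2}\Big\}=\epsilon_m\operatorname{Im}\Big\{z^m\frac{z-\delta}{1-\delta z}\Big\}.\tag{5}$$
This also holds for $m=0$ with $p_0=0$. The last expression in braces has modulus one.

Put $k(x)=\{x-(1-\delta)^2\}\{(1+\delta)^2-x\}=(2\delta\sin\phi)^2$. By (1), $k(G)\succeq0$. The upper left block of $k(G)$ is $k(\Sigma)-gg^{\mathsf T}$, so $gg^{\mathsf T}\preceq k(\Sigma)$. In particular, $|g|\le2\delta$. Writing $r(x)=1/x-p_m(x)$, we obtain from (5)
$$\{a^{\mathsf T}r(\Sigma)g\}^2\le a^{\mathsf T}r(\Sigma)k(\Sigma)r(\Sigma)a\le\epsilon_m^2 .$$
This proves both bias claims.

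**Variance.** Abbreviate $Q_j=q_j(\Sigma)$, so that $\sum_j\|Q_j\|\le A:=(1-\delta)^{-2}$. Solving the recursion in Algorithm 1 gives
$$s_j=Q_j\hat g_0-\sum_{i=1}^jQ_{j-i}(\hat\Sigma_i-\Sigma)s_{i-1}.$$
Let $s_j^{(l)}$ be the part of $s_j$ that has degree $l$ in the centered matrices $\hat G_i-G$. It vanishes for $l>m$. Put
$$V_l=\sum_{j<m}\sup_{|u|=1}\|u^{\mathsf T}s_j^{(l)}\|_2 .$$
Since $s_j^{(0)}=Q_jg$, we have $V_1\le A\tau(1+2A)$.

The vector $s_{i-1}^{(l-1)}$ is independent of $\hat\Sigma_i$. Any random $s\in\mathbb R^d$ satisfies $\mathbb E|s|^2\le d\sup_{|u|=1}\|u^{\mathsf T}s\|_2^2$. Therefore $V_l\le A\tau\sqrt d\,V_{l-1}$ for $l\ge2$. The degree-$l$ part of $a^{\mathsf T}\sum_jc_js_j$ thus has $L^2$ norm at most $(C\tau)^ld^{(l-1)/2}$. Averaging over orderings preserves this bound.

After averaging, the part of degree one is
$$\sum_{j<m}c_j\,a^{\mathsf T}\Big\{Q_j(\bar g-g)-\sum_{i=1}^jQ_{j-i}(\bar\Sigma-\Sigma)Q_{i-1}g\Big\},\tag{6}$$
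where bars denote averages over the $m$ folds. Without the factor $c_j$, the $j$th summand has $L^2$ norm at most $3(j+1)^3\delta^j\tau/\sqrt m$. Summing over $j$ proves (2). ∎

### A.2 A least favorable chain

**Lemma A.1.** *For each $m\ge0$ and $\delta\in(0,1)$, there is a symmetric tridiagonal matrix $J^\circ$, indexed by $0,\dots,m+1$, with $\|J^\circ\|\le1$ and the following property. Read $(1+\delta^2)I-2\delta J^\circ$ as a second moment matrix whose last index is the response. Then the coefficient of covariate $0$ equals $\epsilon_m(\delta)$.*

*Proof.* As $\phi$ runs from $0$ to $\pi$, the argument of $z^m(z-\delta)/(1-\delta z)$ increases from $0$ to $(m+1)\pi$. Hence there are $0<\phi_0<\dots<\phi_m<\pi$ at which (5) equals $(-1)^i\epsilon_m$. Put $t_i=\cos\phi_i$, and let $\mu_i$ be a common positive multiple of
$$\Big\{\sin\phi_i\prod_{j\ne i}(t_i-t_j)\Big\}^{-1},$$
normalized so that $\sum_i|\mu_i|=1$. The sign of $\mu_i$ is $(-1)^i$. A divided difference of order $m$ annihilates polynomials of lower degree, so
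$$\sum_i\mu_i\sin\phi_i\,t_i^l=0\qquad(0\le l<m).\tag{7}$$

Let $T=\operatorname{diag}(t_i)$ and $D=\operatorname{diag}(\sin\phi_i)$. Define unit vectors by $v_i=\sqrt{|\mu_i|}$ and $\omega_i=(-1)^iv_i$. The matrix
$$\begin{pmatrix}T&-D\omega\\-\omega^{\mathsf T}D&-\omega^{\mathsf T}T\omega\end{pmatrix}\quad\text{is a compression of the orthogonal matrix}\quad\begin{pmatrix}T&-D\\-D&-T\end{pmatrix},$$
so its norm is at most one. Use it in place of $J^\circ$. By (7) and (5), the coefficient in direction $v$ is
$$\sum_i\mu_i\frac{2\delta\sin\phi_i}{1+\delta^2-2\delta t_i}=\sum_i\mu_i(-1)^i\epsilon_m=\epsilon_m .$$

Finally, apply Gram–Schmidt to $v,Tv,\dots,T^mv$. These vectors are independent because the $t_i$ are distinct and no $v_i$ is zero. In the resulting basis, $T$ is tridiagonal and $v$ is the first vector. By (7), $D\omega$ is a multiple of the last vector. The whole matrix is therefore tridiagonal in this basis. ∎

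### A.3 Hiding the chain

Let $J$ be tridiagonal and indexed by $0,\dots,m+1$. It need not be symmetric. Let $u_1,\dots,u_m$ be a uniformly random orthonormal frame orthogonal to $e_a$ and $e_y$, and put $U=(e_a,u_1,\dots,u_m,e_y)$. Write $\Pi_+$ for the law of $M=UJU^{\mathsf T}$. Define $\Pi_-$ in the same way after negating $J_{m,m+1}$ and $J_{m+1,m}$. Both priors are invariant.

**Lemma A.2.** *Suppose $\|J\|\le\rho<1$ and $|J_{m,m+1}|,|J_{m+1,m}|\le\beta$. Let $P_\pm$ be the law of $n$ i.i.d. labeled units from (4) when $M\sim\Pi_\pm$. There are absolute constants $c,C$ such that, if $1\le m\le n\le cd$,*
$$\mathrm{TV}(P_+,P_-)\le2e^{-n}+\frac{Cmn}d+\frac{C\beta\sqrt n}{(1-\rho)^{3/2}}\Big(\frac{Cn}d\Big)^{m/2}.\tag{8}$$

*Proof.* **Reduction to a Gram matrix.** Stack $x_1,\dots,x_n,w_1,\dots,w_n$ as the rows of a matrix. Let $\xi_0,\dots,\xi_{m+1}\in\mathbb R^{2n}$ be its products with the columns of $U$. Under $\Pi_+$, the vector $\xi=(\xi_0,\dots,\xi_{m+1})$ is centered Gaussian. Its covariance $K$ has blocks
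$$K_{ij}=\mathbf 1\{i=j\}I_{2n}+\begin{pmatrix}0&J_{ji}I_n\\J_{ij}I_n&0\end{pmatrix}.$$
Thus $K$ is block tridiagonal, $(1-\rho)I\preceq K\preceq2I$, and $\|K_{m,m+1}\|\le\beta$.

Put $h=d-1$. Let $\Gamma$ be the $2n\times2n$ Gram matrix of the rows after projection onto the $h$-dimensional complement of $e_a$ and $e_y$. With $\Xi=(\xi_1,\dots,\xi_m)$,
$$\Gamma=\Xi\Xi^{\mathsf T}+S,\qquad S\sim W_{2n}(h-m)\ \text{ independent of }\xi .$$
By rotation invariance, the law of the data given $(\xi_0,\Gamma,\xi_{m+1})$ is the same under both priors. Passing from $P_+$ to $P_-$ negates $\xi_{m+1}$ and changes nothing else. It therefore suffices to show that, under $P_+$, the law of $\xi_{m+1}$ given $(\xi_0,\Gamma)$ is nearly symmetric about zero.

The upper and lower halves of $\Xi$ are each standard Gaussian matrices. By (F1), the event
$$\mathcal E=\{\|\Gamma/h-I\|\le C\sqrt{n/h}\}$$
has probability at least $1-2e^{-n}$.

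**A Gaussian approximation.** Put $k=h-m-2n-1$. By (F2), the law $\nu$ of $(\Xi,\xi_{m+1})$ given $(\xi_0,\Gamma)$ has density proportional to
$$\exp\big(-\tfrac12\xi^{\mathsf T}K^{-1}\xi+\tfrac12\|\Xi\|_F^2\big)\,\det(I-\Xi^{\mathsf T}\Gamma^{-1}\Xi)^{k/2}$$
on the set $\Xi^{\mathsf T}\Gamma^{-1}\Xi\prec I$. Define $\mu$ by dropping this restriction and replacing the determinant factor with
$$\exp\big\{-\tfrac12k\lambda\operatorname{tr}(\Xi^{\mathsf T}\Gamma^{-1}\Xi)\big\},\qquad\lambda=\frac h{h-2n}.$$
Then $\mu$ is the law $\mathcal N(0,K')$ conditioned on $\xi_0$, where
$$K'=(K^{-1}+D)^{-1},\qquad D=\operatorname{diag}(0,\,k\lambda\Gamma^{-1}-I,\,\dots,\,k\lambda\Gamma^{-1}-I,\,0).$$
Since $k\lambda=h-O(m)$, on $\mathcal E$ we have $\|D\|\le\varepsilon:=C\sqrt{n/h}\le1/4$. It follows that $\frac{1-\rho}2I\preceq K'\preceq4I$.

The ratio $d\nu/d\mu$ depends only on $\Xi$ and has compact support in $\Xi$. Its square root is Lipschitz because $k\ge4$. The Woodbury identity gives $(I-\Xi^{\mathsf T}\Gamma^{-1}\Xi)^{-1}=I+\Xi^{\mathsf T}S^{-1}\Xi$, and hence
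$$\nabla_\Xi\log\frac{d\nu}{d\mu}=-k\,\Gamma^{-1}\Xi F,\qquad F=\Xi^{\mathsf T}S^{-1}\Xi-\frac{2n}{h-2n}I .$$
Let $H=\Xi^{\mathsf T}\Xi$ and $S_0\sim W_m(h-2n)$. By (F2), given $\Xi$, the matrix $(h-2n)F$ has the law of
$$H^{1/2}\{(h-2n)S_0^{-1}-I\}H^{1/2}+(H-2nI).$$
By (F1), the following bounds hold in $L^8$:
$$\|H\|\le Cn,\qquad\|H-2nI\|\le C\sqrt{mn},\qquad\|(h-2n)S_0^{-1}-I\|\le C\sqrt{m/h}.$$
Thus $\|F\|_F\le\sqrt m\|F\|$ is at most $Cm\sqrt n/h$ in $L^4$. On $\mathcal E$ we also have $k\|\Gamma^{-1}\|\le2$. Now (F3) and Cauchy–Schwarz give
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(\nu\,\|\,\mu)\big]\le8\,\mathbb E\big[\|H\|\,\|F\|_F^2\big]\le Cm^2n^2/h^2 .$$
By Pinsker's inequality, $\mathbb E[\mathbf 1_{\mathcal E}\mathrm{TV}(\nu,\mu)]\le Cmn/d$.

**Decay along the chain.** On $\mathcal E$,
$$K'=\sum_{l\ge0}(-1)^l(KD)^lK.$$
The matrix $K$ is block tridiagonal and $D$ is block diagonal, so the $(0,m+1)$ block of $(KD)^lK$ vanishes for $l<m$. For $l\ge m$, it equals $[(KD)^l]_{0,m}K_{m,m+1}$, because the last block of $D$ is zero. Therefore
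$$\|K'_{0,m+1}\|\le\beta\sum_{l\ge m}(2\varepsilon)^l\le2\beta(2\varepsilon)^m .$$

Under $\mu$, the vector $\xi_{m+1}$ is Gaussian with mean $b=K'_{m+1,0}(K'_{00})^{-1}\xi_0$ and covariance at least $\frac{1-\rho}2I$. By Pinsker's inequality, its total variation distance from its reflection is at most
$$\Big(\frac2{1-\rho}\Big)^{1/2}|b|\le C\beta(1-\rho)^{-3/2}(2\varepsilon)^m|\xi_0| .$$
Under $\nu$, the distance is larger by at most $2\,\mathrm{TV}(\nu,\mu)$. Take expectations, use $\mathbb E|\xi_0|\le\sqrt{2n}$, and add $\mathbb P(\mathcal E^c)$ to obtain (8). ∎

### A.4 Proof of Theorem 2.3

In model (4), an orthonormal linear combination of labeled units is again a correctly labeled unit. We choose such combinations so that they reproduce all inner products among the units that the design selects. We may assume that the design labels exactly $n$ distinct units.

**The geometry of the selected units.** Let $(x_t,w_t)$ be the $t$th selected unit. Put
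$$\mathcal V_t=\operatorname{span}(e_a,e_y,x_1,w_1,\dots,x_{t-1},w_{t-1}).$$
This space almost surely has dimension $2t$, and we give it its Gram–Schmidt basis. Let $v_t\in\mathbb R^{2t}$ hold the coordinates of the projection of $x_t$ onto $\mathcal V_t$, padded with zeros when necessary. Let $r_t$ be the distance from $x_t$ to $\mathcal V_t$. Put $p_t=d+1-2t$ and $\zeta_t=r_t-\sqrt{p_t}$.

For a *fixed* sequence of distinct indices, $x_t$ is standard Gaussian and independent of the earlier pairs. The coordinates of the $v_t$ are then standard normal, $r_t\sim\chi_{p_t}$, and all these variables are independent. Let $\Lambda=C_1nL$ for a large absolute constant $C_1$. By (F1) and a Chernoff bound, the inequalities
$$\|(v_1,\dots,v_n)\|^2\le\Lambda,\qquad\sum_{t\le n}\zeta_t^2\le\Lambda\tag{9}$$
fail with probability at most $e^{-13nL}$. There are at most $e^{nL}$ sequences. Hence, with probability at least $1-N^{-12}$, (9) holds for all of them, including the one that the design selects.

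**The simulator.** Let $\mathbf X,\mathbf W\in\mathbb R^{n'\times(d+1)}$ hold the $x$ and $w$ values of the i.i.d. labeled sample. The simulator draws its own pool of $N$ standard Gaussian proxies and runs the design on that pool.

It constructs orthonormal vectors $o_1,o_2,\dots\in\mathbb R^{n'}$ and sets $x'_t=\mathbf X^{\mathsf T}o_t$ and $w'_t=\mathbf W^{\mathsf T}o_t$. The sequence $e_a,e_y,x'_1,w'_1,\dots$ will have the same Gram matrix as the unprimed sequence. Define $\mathcal V'_t$ and its Gram–Schmidt basis $b_1,\dots,b_{2t}$ from the primed sequence.

The simulator also keeps a subspace $\mathcal B_t\subset\mathbb R^{n'}$ of used directions, starting from $\mathcal B_1=\{0\}$. With $P$ denoting orthogonal projection, let
$$A_t=P_{\mathcal B_t^\perp}\mathbf X\,(b_1,\dots,b_{2t}),\qquad H_t=P_{\mathcal B_t^\perp}\mathbf X\,P_{(\mathcal V'_t)^\perp}.$$
When the design selects $x_t$, the simulator stops if the partial version of (9) fails. Otherwise it takes the following steps, stopping if one of them is impossible.

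- **(a)** Choose a unit vector $\tilde o_t\in\mathcal B_t^\perp$ with $A_t^{\mathsf T}\tilde o_t=\sqrt2\,v_t$.
- **(b)** Put $k_t=\lceil100\zeta_t^2+C_2L\rceil$, for a large absolute constant $C_2$. Choose a $k_t$-dimensional subspace $\mathcal F_t\subset\mathcal B_t^\perp$ orthogonal to $\tilde o_t$ and to the columns of $A_t$.
- **(c)** Examine $\mathbf X^{\mathsf T}$ on $\mathcal B_{t+1}:=\mathcal B_t\oplus\operatorname{span}(\tilde o_t)\oplus\mathcal F_t$. Find a unit vector $f\in\mathcal F_t$ such that $o_t=(\tilde o_t+f)/\sqrt2$ satisfies $|H_t^{\mathsf T}o_t|=r_t$.
- **(d)** Now $x'_t$ has coordinates $v_t$ in $\mathcal V'_t$ and lies at distance $r_t$ from it. Choose an orthogonal $O_t$ that fixes $e_a,e_y$ and maps $x'_1,w'_1,\dots,x'_t$ to $x_1,w_1,\dots,x_t$. Then examine $w'_t$, and give the design $w_t=O_tw'_t$.

Each choice is a measurable function of what has already been examined. By (9), $\dim\mathcal B_t\le C_3\Lambda$ throughout. If $C_0$ is large, there is room for $\mathcal F_t$. In addition, $k_t\le p_t/16$ because $n'\le d$.

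**The answers have the right law.** The vectors $o_t$ are orthonormal, and each is chosen before $w'_t$ is seen. So, given $M$, $\mathbf X$, the pool, and the past, $w'_t$ has law $\mathcal N(Mx'_t,I-MM^{\mathsf T})$. Both $\mathbf X$ and the pool are independent of $M$. After $M$ is integrated out, $w'_t$ therefore follows the posterior predictive law determined by $(x'_1,w'_1,\dots,x'_t)$.

In the real experiment, $w_t$ likewise follows the predictive law determined by $(x_1,w_1,\dots,x_t)$. By invariance of the prior, $O_t$ maps the first law to the second. If, for the analysis only, we continue a stopped simulation by drawing from the predictive law, we obtain an exact copy of the real transcript. It remains to bound the probability of stopping. Failure of (9) contributes at most $N^{-12}$.

**Step (c) succeeds.** Condition on $M$ and on the noise in $\mathbf W$. The simulator learns about $\mathbf X$ only through adaptively chosen linear measurements. Before step (c), it has seen only $\mathbf X^{\mathsf T}$ on $\mathcal B_t$ and $\mathbf X$ on $\mathcal V'_t$. Hence $H_t$ is conditionally standard Gaussian on $\mathcal B_t^\perp\otimes(\mathcal V'_t)^\perp$.

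Let $y=H_t^{\mathsf T}\tilde o_t$, $z=P_{\mathcal F_t}H_ty/|y|$, and $f_*=z/|z|$. Then $H_t^{\mathsf T}f_*=|z|\,y/|y|+y'$ with $y'\perp y$, where $|y|\sim\chi_{p_t}$, $|z|\sim\chi_{k_t}$, and $|y'|\sim\chi_{p_t-1}$. The choices $f=\pm f_*$ give
$$|H_t^{\mathsf T}o_t|^2=\tfrac12\{(|y|\pm|z|)^2+|y'|^2\}.$$

Except with probability $Ce^{-ck_t}$, both $|y|$ and $|y'|$ lie within $\sqrt{k_t}/20$ of $\sqrt{p_t}$, and $\sqrt{k_t}/2\le|z|\le2\sqrt{k_t}$. Since $k_t\le p_t/16$, one choice then gives $|H_t^{\mathsf T}o_t|\ge\sqrt{p_t}+\sqrt{k_t}/10$. The other gives $|H_t^{\mathsf T}o_t|\le\sqrt{p_t}-\sqrt{k_t}/10$.

We have $|\zeta_t|\le\sqrt{k_t}/10$, and the unit sphere of $\mathcal F_t$ is connected. Some $f$ therefore gives exactly $r_t$. For large $C_2$, the total failure probability over all $t$ is at most $N^{-12}$.

**Step (a) succeeds.** Let $\mathbf g_i$ be column $i$ of $A_t$ at the time $t=\lceil i/2\rceil$ when that column first appears. By the same conditioning, $\mathbf g_i$ is standard Gaussian in $\mathcal B_t^\perp$ given the past. Steps (a) and (b) show how the columns change afterwards:
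$$A_t=(\mathbf g_1,\dots,\mathbf g_{2t})-\sqrt2\sum_{s<t}\tilde o_sv_s^{\mathsf T}.$$
The $\tilde o_s$ are orthonormal, so by (9) the subtracted matrix has norm at most $\sqrt{2\Lambda}$.

Add to each $\mathbf g_i$ an auxiliary, conditionally independent standard Gaussian vector in $\mathcal B_{\lceil i/2\rceil}$. If the simulation stops, complete the list with fresh standard Gaussian vectors. The result is a standard Gaussian $n'\times2n$ matrix.

In an orthonormal basis adapted to $\mathcal B_1\subset\mathcal B_2\subset\cdots$, the auxiliary vectors form an array with at most $C_3\Lambda$ rows. Each entry is, given the past, either standard normal or zero. Every unit bilinear form of this array is therefore 1-sub-Gaussian. Applying (F1) to both matrices, we find that with probability at least $1-N^{-12}$,
$$\sigma_{\min}(A_t)\ge\sqrt{n'}-C\sqrt\Lambda\ge\sqrt{2\Lambda}\quad\text{for all }t,$$
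provided $C_0$ is large.

The least-norm solution of the equation in (a) then has length at most one. Adding a vector of $\mathcal B_t^\perp$ orthogonal to the columns of $A_t$ makes it a unit vector. The total probability of stopping is at most $3N^{-12}\le N^{-10}$. ∎

### A.5 Proofs of Theorems 2.1 and 2.2

**A common lower bound.** Let $m\ge1$, $\eta\in(0,1)$, and $\beta\in(0,1]$. Put
$$\delta'=(1-\eta)\delta,\qquad\rho=\frac{\delta'(1+\delta^2)}{\delta(1+\delta'^2)},\qquad\text{so that}\qquad1-\rho\ge\frac{\eta(1-\delta^2)}2 .$$
Take $J^\circ$ from Lemma A.1 for $\delta'$, and multiply its last pair of off-diagonal entries by $\beta$. The result $J^\circ_\beta$ is a convex combination of $J^\circ$ and its conjugate by a sign change, so $\|J^\circ_\beta\|\le1$.

Use $J=\rho J^\circ_\beta$ in Section A.3. Under $\Pi_+$, the matrix $G$ is a scalar multiple of $(1+\delta'^2)I-2\delta'UJ^\circ_\beta U^{\mathsf T}$. The coefficient is unchanged by scaling $G$, and it is linear in $g$. Hence
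$$a^{\mathsf T}\theta=\pm\beta\epsilon_m(\delta')\quad\text{almost surely under }\Pi_\pm .$$

If a target equals $\pm t$ under two priors whose transcripts are at total variation distance $\Delta$, every estimator has average absolute error at least $t(1-\Delta)$. Suppose $m\le n'=C_0nL\le cd$. Theorem 2.3 and Lemma A.2 give
$$R\ge\beta\epsilon_m(\delta')(1-\Delta),\qquad\Delta\le2N^{-10}+2e^{-n'}+\frac{Cmn'}d+\frac{C\beta\sqrt{n'}}{(1-\rho)^{3/2}}\Big(\frac{Cn'}d\Big)^{m/2}.\tag{10}$$

**Proof of Theorem 2.1.** The first condition implies $d^{l-1}/n^l\to0$ for every $l\le m$. By (2) and (3), Algorithm 1 has worst-case error at most $\epsilon_m+o(1)$.

For the lower bound, take $\beta=1$ and fix $\eta$. The second condition gives $(n')^{m+1}/d^m\to0$, so $\Delta\to0$ in (10). Thus $\liminf R\ge\epsilon_m((1-\eta)\delta)$, and we let $\eta\downarrow0$. All the laws used are Gaussian. For uniform labeling, the unlabeled proxies are independent of $M$ and of the labeled units. Lemma A.2 then applies directly, with $n$ in place of $n'$. ∎

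**Proof of Theorem 2.2, upper bound.** Put $n_1=cn/L$ for a small constant $c$. If $n_1<1$, then $\Psi(n_1)=\delta$, and the naive estimate has error at most $3\delta$.

Otherwise, let $m\le L$ be the largest integer such that $d^{l-1}\le n_1^l$ for all $l\le m$. By (3), the quantity $C\tau$ in (2) is at most $\delta/(2\sqrt{n_1})$. The standard deviation is therefore at most $\sum_l2^{-l}\Psi(n_1)$.

The bias is at most $3\delta^{m+1}$. If $m<L$, then $d^m>n_1^{m+1}$, so $\delta^{m+1}\le\Psi(n_1)$. If $m=L$, then $\delta^{m+1}\le\delta2^{-L}\le\delta/\sqrt n\le\Psi(n_1)$.

**Lower bound.** Put $n_2=C_*nL^2$ for a large constant $C_*$. We first match the term $l=1$ of $\Psi(n_2)$. Take $M=\pm\beta e_ae_y^{\mathsf T}$ with $\beta=c/\sqrt{nL}$, so that $a^{\mathsf T}\theta=\mp\delta\beta/(1+\delta^2)$. By the chain rule, the KL divergence between the two transcripts is at most
$$4\beta^2n\,\mathbb E\max_{i\le N}\tilde Y_i^2\le C\beta^2nL .$$
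For small $c$, Pinsker's inequality gives $R\ge c'\delta/\sqrt{nL}$.

If $n_2\ge d/4$, the term $l=1$ attains $\Psi(n_2)$, and we are done. Otherwise $(d/n_2)^L\ge n_2$, so the maximum is attained at some $l=m+1$ with $m\le L$. We may suppose $m\ge1$. Apply (10) with
$$\eta=\frac1{m+2},\qquad\beta=\min\big\{1,(d^m/n_2^{m+1})^{1/2}\big\}.$$
The third term in the bound for $\Delta$ is at most $C/C_*$. The fourth is at most $C(m+2)^{3/2}(C/C_*)^{(m+1)/2}$. Since $C_0$ is large, taking $C_*$ large gives $\Delta\le1/2$ for all $m$. Finally, $\epsilon_m(\delta')\ge2\delta^{m+1}/e$, so $R\ge\beta\delta^{m+1}/e=\Psi(n_2)/e$. ∎

### A.6 Proofs of Proposition 2.2 and the last bound in Remark 2

**Proposition 2.2.** Let $p$ be the best approximation to $f$ of degree at most $m$. Estimate $u^{\mathsf T}p(G)v$ by replacing each $G^l$ with $\hat G_0\cdots\hat G_{l-1}$. As an estimator of $u^{\mathsf T}f(G)v$, this has bias at most $E_m(f)$. As in Section A.1, a term with $i$ centered factors has $L^2$ norm at most $C\tau^id^{(i-1)/2}$, which tends to zero.

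For the lower bound, suppose $E_m(f)>0$. By Chebyshev's alternation theorem, $f-p$ takes the values $\pm E_m(f)$ alternately at $m+2$ points $1+\delta^2-2\delta t_i$, with $t_i\in[-1,1]$. Let $\mu_i\propto1/\prod_{j\ne i}(t_i-t_j)$, with $\sum_i|\mu_i|=1$. Put $T=\operatorname{diag}(t_i)$, $b_i=\sqrt{|\mu_i|}$, and $\omega_i=\operatorname{sign}(\mu_i)b_i$. Then $\omega\perp T^lb$ for $l\le m$, and
$$|b^{\mathsf T}f\{(1+\delta^2)I-2\delta T\}\,\omega|=E_m(f).$$

Gram–Schmidt applied to $b,Tb,\dots,T^{m+1}b$ turns $T$ into a tridiagonal matrix $J^\circ$. The first basis vector is $b$ and the last is $\pm\omega$. Apply Lemma A.2 and Theorem 2.3 to $\rho J^\circ$, with $u,v$ in place of $e_a,e_y$. The target takes opposite values under the two priors, and the total variation distance between the transcripts tends to zero. Let $\rho\uparrow1$ and use the continuity of $f$. ∎

**Remark 2.** Take $m=1$, $J_{01}=1/2$, and $J_{21}=\beta/2$, with all other entries zero. Apply the error $-\delta w$ in (4) only in the coordinates $e_a$ and $e_y$. These labels are functions of the original labels, so the bound on $\Delta$ in (10) still holds, with $\rho=1/\sqrt2$. Solving the two-variable regression gives $a^{\mathsf T}\theta=\mp\beta\delta^2/(4+3\delta^2)$. Choose $\beta=c\min\{1,\sqrt d/(nL)\}$. ∎

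## Appendix B: Proofs of the results in Section 3

### B.1 Proof of Proposition 3.1

Coverage follows from (2) and Chebyshev's inequality. The proof of Theorem 2.1 shows that $s\to0$.

For the converse, take the priors of Section A.5 with $\beta=1$, and choose $\eta$ so small that $2\epsilon_m(\delta')>\ell$. Under $\Pi_+$, the interval contains $\epsilon_m(\delta')$ with probability at least $1-\alpha$. It contains $-\epsilon_m(\delta')$ with probability at least $1-\alpha-\Delta$. It therefore contains both with probability at least $1-2\alpha-o(1)$. The same must hold under some law in the support of $\Pi_+$. ∎

### B.2 Proof of Theorem 3.1

Consider one batch, for which $\tau^2\le C\delta^2m/n$, and use the decomposition of Section A.1. The bias is at most $3\delta^{m+1}=o(\delta/\sqrt n)$.

If $m=1$, there are no terms of degree two or more. Otherwise $\tau\sqrt d\to0$, so these terms have total $L^2$ norm at most
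$$C\tau^2\sqrt d\le C\delta^2m\sqrt d/n=o(\delta/\sqrt n).$$

In the linear term (6), replace every $c_j$ by $1$ and extend the sum to all $j\ge0$. By the bound following (6), this changes the term by at most $Cm^3\delta^{m+1}/\sqrt n$ in $L^2$. The change is $o(\delta/\sqrt n)$, because $\delta\le1/2$ and $\delta^m\to0$. Since $\sum_jQ_j=\Sigma^{-1}$, the extended sum equals
$$a^{\mathsf T}\Sigma^{-1}\{(\bar g-g)-(\bar\Sigma-\Sigma)\theta\},$$
which is the batch average of $\psi-\mathbb E\psi$.

As $\sigma\ge c\delta$, all the remainders are $o_p(\sigma/\sqrt n)$. Uniform integrability gives Lindeberg's condition. The $B$ independent batch errors, multiplied by $\sqrt{n/B}/\sigma$, thus converge jointly to independent standard normal variables. Both claims follow from the continuous mapping theorem. ∎
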